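\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\DeclareMathOperator{\Clip}{Clip}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathbf{I}}
\begin{document}

\title{Private Simulation of Gaussian Gradient Oracles with Heavy-tailed Data: Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that one heavy-tailed dataset, reused under differential privacy (DP), can simulate an ideal stochastic gradient oracle. Suppose that gradients in $\mathbb{R}^d$ have bounded $p$-th moments in every direction. With $n$ samples, our first method answers $T$ adaptive queries so that the whole transcript is within total variation distance $\beta$ of the population gradients plus independent $\N(0,\sigma^2\I)$ noise, where
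$\sigma=\tilde O\big(\sqrt{T}\,[\,1/\sqrt n+\beta^{-1/p}(\sqrt d/n\epsilon)^{1-1/p}\,]\big)$.
We prove that this $\sigma$ is optimal up to logarithmic factors. Every first-order method therefore has a private version with nearly the same law as under Gaussian noise, with no convexity, smoothness or union bound over the parameters. Our second method needs only a bound on the norm of the gradients. In that setting, $T$ conditionally unbiased gradients with noise of constant size take $\tilde\Theta(T+\sqrt{dT}/\epsilon+\sqrt d\,T^{3/4}/\sqrt\epsilon)$ samples. The threshold $\epsilon\approx1/\sqrt T$, at which amplification by shuffling stops working, is thus a real phase transition, and a bound on directional moments removes it. Both methods run in polynomial time.
\end{abstract}

\section{Introduction}

Much of the theory of stochastic optimization assumes that each gradient is the population gradient plus fresh, light-tailed noise. Algorithms for heavy-tailed data under differential privacy (DP) \cite{dmns} do not see such gradients. To keep the privacy noise small, they reuse every sample in every round. The iterates then depend on the data, and the gradient estimates become biased and dependent. As a result, each algorithm and each class of losses has needed its own analysis.

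Zhao et al.\ \cite{zhao} addressed this difficulty for smooth convex risks whose gradients have bounded $p$-th moments in every direction. They obtained the excess risk
\begin{equation}\label{eq:zhao}
\tilde O\Big(\sqrt{d/n}+\sqrt d\,\big(\sqrt d/n\epsilon\big)^{1-1/p}\Big).
\end{equation}
Their estimator forms $k$ independent noisy group means, amplifies their privacy by shuffling, and aggregates them. Its tails are then light enough for a union bound over the parameter space. The shuffling step requires $\epsilon=\tilde O(1/\sqrt k)$.

This approach raises two questions. Can private gradient estimates be made independent and Gaussian outright, so that reuse needs no analysis? Is the restriction on $\epsilon$ a limitation of shuffling, or of every private method? We answer both, with upper and lower bounds that match up to logarithmic factors.

\emph{1) Covariance completion.} This method takes a Poisson number of samples, multiplies their clipped gradients by slightly skewed Gaussian weights, and adds noise that completes the covariance to $\sigma^2\I$. The sampling error then disappears from the law of the answers. For any adaptive sequence of queries and any $\epsilon\le1$, the answers are statistically close to $\nabla F(\w_t)+\N(0,\sigma^2\I)$ with independent noise (Theorems \ref{thm:complete} and \ref{thm:grad}). No private method can use a substantially smaller $\sigma$ (Theorem \ref{thm:lower}). At constant total variation distance, the optimal value of $\sigma\sqrt{d/T}$ is the expression \eqref{eq:zhao}. That expression is therefore the cost of converting private heavy-tailed data into a Gaussian oracle, whatever the oracle is later used for.

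\emph{2) Covariance matching.} If only the norm of the gradient is bounded, isotropic noise can waste a factor of $d$. This method shapes the noise using a second part of the data. Compared with the Gaussian mechanism, it multiplies the variance of the privacy noise by $1+\epsilon\sqrt T$, whereas shuffled batches multiply it by $1+\epsilon^2T$. The factor $1+\epsilon\sqrt T$ is necessary even if we only ask for bounded, conditionally unbiased noise (Theorems \ref{thm:match} and \ref{thm:tight}).

Table \ref{tab} compares the methods. To our knowledge, no earlier private mechanism produces answers with a Gaussian law centered at the population mean for general distributions.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
\hline
Method & Answers & Squared noise per round, divided by $T$\\
\hline
Gaussian mechanism & centered at the sample mean & $\frac{d}{n^2\epsilon^2}$\\
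Disjoint batches \cite{lr} & unbiased & $\frac1n+\frac{d}{n^2\epsilon^2}\,T$\\
Shuffled batches \cite{fmt,zhao} & unbiased & $\frac1n+\frac{d}{n^2\epsilon^2}(1+\epsilon^2T)$\\
\textbf{Covariance matching} & unbiased, Gaussian & $\frac1n+\frac{d}{n^2\epsilon^2}(1+\epsilon\sqrt T)$\\
\textbf{Lower bound} & unbiased, bounded & $\frac1n+\frac{d}{n^2\epsilon^2}(1+\epsilon\sqrt T)$\\
\hline
\textbf{Covariance completion} & unbiased, i.i.d.\ Gaussian noise & $\frac{dM^2}{n}+\frac{d}{n^2\epsilon^2}$\\
\hline
\end{tabular}
\caption{Noise for $T\le\min\{n,n^2\epsilon^2\}$ queries of norm at most $1$, up to logarithmic factors and a small total variation error. The last row also assumes second moments at most $M^2$ in every direction.}\label{tab}
\end{table}

\section{Related Work}

\textbf{DP optimization with heavy tails.} The problem was studied under coordinatewise moments in \cite{wang,klz}, under moments of the Lipschitz constant in \cite{lr,alt,lowy}, and under directional moments in \cite{zhao}. These works control data reuse through uniform convergence, disjoint batches, or the convexity of each loss. They bound the risk of particular algorithms. For mean estimation under directional moments, see \cite{ksu}.

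\textbf{Data reuse and unbiased estimation.} DP limits overfitting to adaptive queries \cite{ada}. Gribelyuk et al.\ \cite{grib} recently used privacy and learned sample weights to answer $k$ adaptive scalar queries to accuracy $\alpha$ with $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples. These results bound the size of the errors, while ours determine their joint law. Our weights are also different, as they are drawn before any query is seen. Unbiased private estimation of a single mean is studied in \cite{trilemma,nt}. Private sampling \cite{rsss,ghkm} asks for an output close in law to the data distribution, and yields Gaussian outputs when the data are Gaussian.

\textbf{Reductions between statistical models.} Randomized maps to Gaussian observations are known for specific source families \cite{bbh}, and \cite{lbp} builds such reductions from nearly positive signed kernels. Our map has the same flavor, but its source class is nonparametric, and it is private and interactive.

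We also use several known tools: the Poisson estimator of an exponential \cite{beskos}, sign flipping to skew a Gaussian \cite{azz}, the sparse vector technique \cite{dr}, Gaussian noise with data-dependent covariance \cite{bbds,ghkm}, and sample-by-sample conditioning on a private output \cite{rrst}. The lower bounds build on tracing and score attacks \cite{dssuv,cwz}.

\section{Preliminaries}

A mechanism holds i.i.d.\ samples $\Z_1,\ldots,\Z_n$ from a distribution $P$ on $\mathcal Z$. In round $t=1,\ldots,T$, an \emph{analyst} chooses a query $q_t:\mathcal Z\to\mathbb R^d$ based on the earlier answers. The analyst may know $P$. The mechanism returns $\Y_t\in\mathbb R^d$ or stops. The \emph{transcript} is the list of answers. We fix the coins of the analyst, so the transcript determines the queries. Write
\[
\mu_t=\int q_t\,dP,\qquad \Sigma_t=\int q_tq_t^\top dP.
\]
Any condition on the queries is required after every possible history.

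\begin{defi}
(Differential privacy \cite{dmns}) A mechanism is $(\epsilon,\delta)$-DP if, for every analyst and every two datasets differing in one sample, the laws $\PP,\PP'$ of the transcript satisfy $\PP(E)\le e^\epsilon\PP'(E)+\delta$ for all events $E$.
\end{defi}

\begin{defi}
(Simulation) The Gaussian oracle with covariances $C_t$ draws $\Y_t\sim\N(\mu_t,C_t)$ given the past. A mechanism $\beta$-simulates this oracle on a class of distributions and analysts if, for each member of the class, the two transcripts are within total variation (TV) distance $\beta$.
\end{defi}

In optimization, the risk is $F(\w)=\E[l(\w,\Z)]$ on $\mathcal W\subseteq\mathbb R^d$, and the queries are $q_t=\nabla l(\w_t,\cdot)$. We use the moment condition of \cite{zhao}.

\begin{ass}\label{ass}
There are $p\ge2$ and $M>0$ such that, for all $\w\in\mathcal W$ and all unit vectors $u$,
\[
\E[\nabla l(\w,\Z)]=\nabla F(\w),\qquad \E\big[|\ip{u}{\nabla l(\w,\Z)}|^p\big]\le M^p.
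\]
\end{ass}

Throughout, $\epsilon\le1$, the symbol $\lesssim$ hides absolute constants, and $\Clip(x,R)=\min\{1,R/\norm x\}x$. Our first result limits how small the simulated noise can be. It is proved in Appendix \ref{app:lower}.

\begin{thm}\label{thm:lower}
Let $\beta\le1/40$, $\delta\le\beta^2/(16n^2)$ and $n\epsilon\ge\sqrt d$. Suppose that an $(\epsilon,\delta)$-DP mechanism $\beta$-simulates the Gaussian oracle with $C_t=\sigma^2\I$, for the loss $l(\w,z)=\ip{\w}{z}$ and every $P$ satisfying Assumption \ref{ass}. Then
\begin{equation}\label{eq:lower}
\sigma\gtrsim\frac{\sigma^*}{\sqrt{p+\ln(1/\beta)}},\qquad
\sigma^*:=M\sqrt T\left[\frac1{\sqrt n}+\beta^{-\frac1p}\Big(\frac{\sqrt d}{n\epsilon}\Big)^{1-\frac1p}\right].
\end{equation}
\end{thm}

\section{Covariance Completion Method}

\subsection{Mean Estimation}

We start with a formal calculation for one query, which serves only as motivation. Let $\X_1,\ldots,\X_N$ be i.i.d.\ with mean $\mu$, where $N\sim\mathrm{Poisson}(m)$. Suppose that we could draw independent weights $h_j$ with density $(1+h/(am))\phi(h)$, where $\phi$ is the standard normal density. Consider
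\[
\Y=a\sum_{j\le N}h_j\X_j+\N\Big(0,\ \sigma^2\I-a^2\sum_{j\le N}\X_j\X_j^\top\Big).
\]
Given the data, the characteristic function of $\Y$ is $e^{-\sigma^2\norm\omega^2/2}\prod_{j\le N}(1+\mathrm i\ip{\omega}{\X_j}/m)$. Averaging over the data and $N$ gives
\begin{equation}\label{eq:formal}
\E\big[e^{\mathrm i\ip\omega\Y}\big]=e^{-\sigma^2\norm\omega^2/2}\;\E\big[(1+\mathrm i\ip\omega\mu/m)^N\big]=e^{\mathrm i\ip\omega\mu-\sigma^2\norm\omega^2/2}.
\end{equation}
Thus $\Y$ would be exactly $\N(\mu,\sigma^2\I)$, whatever the law of the data.

This calculation ignores that the weight density and the noise covariance can be negative. It also ignores privacy and adaptivity. Algorithm \ref{alg} handles these issues. It uses
\begin{equation}\label{eq:par}
K=10\ln\frac{ndT}{\delta},\qquad m=\lfloor n/4\rfloor,\qquad a=\frac{\sqrt{2KT}}m,\qquad U(\h)=\frac1{am}\sum_{t=1}^Th_t,
\end{equation}
and $\chi(x)=\max\{-1,\min\{1,x\}\}$. For a symmetric matrix $D$, the matrix $D\wedge s$ is obtained by lowering every eigenvalue above $s$ to $s$. In this section $\kappa=0$, so the reference samples are unused.

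\begin{algorithm}[t]
\caption{Private simulation of a Gaussian oracle}\label{alg}
\textbf{Input:} dataset $\{\Z_1,\ldots,\Z_n\}$ and adaptive queries $q_1,\ldots,q_T$\\
\textbf{Output:} answers $\Y_1,\ldots,\Y_T$\\
\textbf{Parameter:} $R$, $\sigma$, $\kappa$
\begin{algorithmic}[1]
\STATE Draw $N=\min\{\mathrm{Poisson}(m),2m\}$. Samples $1,\ldots,N$ are \emph{active}, and those in $\mathcal I=\{2m+1,\ldots,4m\}$ are \emph{reference} samples;
\STATE For each $i\le N$, draw $\h_i\sim\N(0,\I_T)$ and negate it with probability $(1-\chi(U(\h_i)))/2$;
\STATE Draw independent exponential variables $\nu_0,\ldots,\nu_T$ with mean $\sigma^2/(8K)$;
\FOR{$t=1,\ldots,T$}
\STATE $\X_{i,t}=\Clip(q_t(\Z_i),R)$ for all $i$;
\STATE $D_t=a^2\sum_{i\le N}\X_{i,t}\X_{i,t}^\top-\kappa a^2\sum_{i\in\mathcal I}\X_{i,t}\X_{i,t}^\top$;
\STATE (Test) Stop if $\lambda_{\max}(D_t)+\nu_t\ge\sigma^2/4+\nu_0$;
\STATE Release $\Y_t=a\sum_{i\le N}h_{i,t}\X_{i,t}+\N(0,\Gamma_t)$, where $\Gamma_t=\sigma^2\I-(D_t\wedge\frac{\sigma^2}2)$;
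\ENDFOR
\end{algorithmic}
\end{algorithm}

Each round takes at most $n$ evaluations of the query and $O(nd^2+d^3)$ further operations.

\begin{thm}\label{thm:complete}
Let $n\ge16K$ and $\kappa=0$. For a sufficiently large absolute constant $C$, let
\[
\sigma^2=CT\left(\frac{M^2K}{n}+\frac{R^2K^2}{n^2\epsilon^2}\right).
\]
Then Algorithm \ref{alg} is $(\epsilon,\delta)$-DP. For queries with $\norm{q_t}\le R$ and $\Sigma_t\preceq M^2\I$, it $\delta$-simulates the Gaussian oracle with $C_t=\sigma^2\I$.
\end{thm}

Privacy holds for all datasets and does not rely on the moment condition. Up to logarithms, the two terms of $\sigma^2$ are the variance of a non-private batch of size $n/T$ and the variance of the Gaussian mechanism on the full dataset. Repeating one query $k$ times gives $k$ independent estimates. Their privacy noise is of the same order as in \cite[Theorem 6]{zhao}, now for every $\epsilon\le1$.

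The theorem follows from three lemmas, proved in Appendices \ref{app:priv}--\ref{app:law}. Each holds in the setting of Theorem \ref{thm:complete} and also in that of Theorem \ref{thm:match} below.

\begin{lem}\label{lem:priv}
For each fixed $N\le2m$, Algorithm \ref{alg} is $(\epsilon,15e^{-K})$-DP.
\end{lem}

The weights $ah_{i,t}$ are about $\sqrt T$ times larger than $1/n$, so a sensitivity argument would fail. The proof uses the fact that the added noise exactly cancels the effect of an unskewed weight on the law of the answers. Privacy in turn keeps the adaptive second moment matrices under control.

\begin{lem}\label{lem:feas}
Fix $N\le2m$ and let $\beta_0=64ndTe^{-K}$. With probability at least $1-\beta_0$, the algorithm does not stop, and for all $t$,
\[
D_t\preceq\frac{\sigma^2}8\I,\qquad \sum_{i\in\mathcal I}\norm{\X_{i,t}}^2\le24m\tr\Sigma_t+R^2K.
\]
\end{lem}

The last lemma is the rigorous and adaptive form of \eqref{eq:formal}. Its proof gradually replaces the exact mean by samples.

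\begin{lem}\label{lem:law}
Let $C_t=\sigma^2\I+\kappa a^2\sum_{i\in\mathcal I}\X_{i,t}\X_{i,t}^\top$. The joint law of the reference samples and the transcript is within TV distance $\delta$ of the law in which, given those samples, the answers come from the Gaussian oracle with covariances $C_t$.
\end{lem}

\subsection{Optimization}

We now choose $R$ so that the clipping bias is hidden by the noise.

\begin{thm}\label{thm:grad}
Let $n\ge16K$ and $2\delta\le\beta\le1$. Run the algorithm of Theorem \ref{thm:complete} on gradient queries with
\[
R=M\sqrt d\,\Big(\frac{n\epsilon}{\beta\sqrt d}\Big)^{1/p}.
\]
It is $(\epsilon,\delta)$-DP and has $\sigma\lesssim K\sigma^*$. Under Assumption \ref{ass}, it $\beta$-simulates the oracle that returns $\nabla F(\w_t)+\N(0,\sigma^2\I)$ with independent noise.
\end{thm}

\begin{proof}
Let $\X=\nabla l(\w,\Z)$. Clipping shrinks every projection, so the clipped query has second moment matrix at most $M^2\I$. By the power mean inequality over coordinates, $\E\norm\X^p\le d^{p/2}M^p$. H\"older's and Markov's inequalities then give
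\begin{equation}\label{eq:bias}
\norm{\E[\X-\Clip(\X,R)]}\le\sup_{\norm u=1}\E\big[|\ip u\X|\,\mathbf 1(\norm\X>R)\big]\le b:=M\Big(\frac{M\sqrt d}R\Big)^{p-1}.
\end{equation}
Our choice of $R$ gives $b=\beta R/(n\epsilon)\le\beta\sigma/\sqrt T$. By the chain rule, the Gaussian oracles centered at the clipped means and at the true gradients have KL divergence at most $Tb^2/(2\sigma^2)$. By Pinsker's inequality, their TV distance is at most $\beta/2$. Theorem \ref{thm:complete} adds $\delta\le\beta/2$. The bound on $\sigma$ follows by substituting $R$.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:grad} agree in $n$, $d$, $T$, $\epsilon$ and $\beta$, up to logarithms. Any event concerning any first-order method has the same probability, within $\beta$, in the private run as under Gaussian noise. This transfers statements about laws as well as convergence rates. For example:
\begin{itemize}
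\item On $\mathcal W=\mathbb R^d$, the iterates $\w_{t+1}=\w_t-\eta\Y_t$ follow the unadjusted Langevin algorithm for the \emph{population} risk $F$ at temperature $\eta\sigma^2/2$.
\item For adaptively chosen unit vectors $u_t$, the sum $\sum_t\ip{u_t}{\Y_t-\nabla F(\w_t)}$ has law $\N(0,T\sigma^2)$. This gives confidence intervals at finite $n$ in any dimension.
\end{itemize}

As an illustration, let $F$ be convex and let $\mathcal W$ be closed and convex with diameter $L$. Run projected gradient descent on the answers of Theorem \ref{thm:complete}, with any $R$, with $T=n$ and with $\eta=L/\sqrt{T(M^2+d\sigma^2)}$. Return the average iterate $\hat\w$, or $\w_1$ if the mechanism stops. Under the Gaussian oracle $\E\norm{\Y_t}^2\le M^2+d\sigma^2$, and $F$ varies by at most $LM$. The standard analysis gives
\[
\E[F(\hat\w)]-\min_{\mathcal W}F\le L\sqrt{(M^2+d\sigma^2)/T}+Lb+LM\delta.
\]
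For $\delta\le1/n$ and $R=M\sqrt d(n\epsilon/\sqrt d)^{1/p}$, this is \eqref{eq:zhao}, without smoothness.

Convex minimization tolerates more bias than simulation does. Taking $R=M\sqrt d(n\epsilon/d)^{1/p}$ lowers the privacy term to $\tilde O((d/n\epsilon)^{1-1/p})$, as in mean estimation \cite{ksu}. This does not contradict the lower bound of \cite{klz} quoted in \cite{zhao}, which concerns the larger class with coordinatewise moments. Under Assumption \ref{ass}, the rate \eqref{eq:zhao} is optimal for simulation, but not for excess risk.

\section{Covariance Matching Method}

\subsection{Intuition}

Suppose now that we know only $\norm{q_t}\le R$. Theorem \ref{thm:complete} applies with $M=R$, but its squared noise contains the term $dTR^2/n$. A non-private batch has squared noise $TR^2/n$. To remove the factor $d$, the noise must be large only in the directions in which the query varies.

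These directions are private, and they may change in every round. We therefore shape the noise with the reference samples and never publish the shape. One reference sample changes the covariance by a relative amount of order $a^2R^2/\sigma^2$. Over $T$ rounds, its privacy loss is about $\sqrt T$ times that amount. This produces a term of order $T^{3/2}$ in $\sigma^2$.

\subsection{The Mean Estimation Algorithm}

The method is Algorithm \ref{alg} with $\kappa>0$.

\begin{thm}\label{thm:match}
Let $n\ge16K$ and $\kappa=144$. For a sufficiently large absolute constant $C$, let
\[
\sigma^2=C\,\frac{TR^2K^2}{n^2\epsilon^2}\big(1+\epsilon\sqrt T\big).
\]
Then Algorithm \ref{alg} is $(\epsilon,\delta)$-DP. For queries with $\norm{q_t}\le R$, it $\delta$-simulates the Gaussian oracle with the covariances $C_t$ of Lemma \ref{lem:law}. We always have $\tr C_t\lesssim d\sigma^2+KTR^2/n$. With probability at least $1-\delta$, we also have $\tr C_t\lesssim d\sigma^2+KT\tr(\Sigma_t)/n$ for all $t$.
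\end{thm}

\begin{proof}
Apply Lemmas \ref{lem:priv}--\ref{lem:law}. The trace bounds use $a^2m\lesssim KT/n$ and $\kappa a^2R^2K\le\sigma^2$.
\end{proof}

The last bound matters for heavy tails, since its sampling term depends on the second moment and not on the clipping radius.

\subsection{Optimality}

The lower bound applies to a weaker goal than Gaussian simulation.

\begin{defi}
A mechanism is a $(V,\beta)$-unbiased oracle if the following holds for every $P$ and every analyst with $\norm{q_t}\le R$. The transcript is within TV distance $\beta$ of a process in which the errors $\Y_t-\mu_t$ are martingale differences with $\norm{\Y_t-\mu_t}^2\le V$ almost surely.
\end{defi}

\begin{thm}\label{thm:tight}
Let
\[
V^*=R^2T\left[\frac1n+\frac{d}{n^2\epsilon^2}+\frac dn\min\Big\{1,\frac{\sqrt T}{n\epsilon}\Big\}\right].
\]
(a) If $n\ge16K$, there is a polynomial-time $(\epsilon,\delta)$-DP mechanism that is a $(V,2\delta)$-unbiased oracle with $V\lesssim K^3V^*$.

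(b) There is an absolute constant $C_0$ with the following property. If $n\ge2$ and $\beta,\delta\le(\epsilon/ndT)^{C_0}$, then every $(\epsilon,\delta)$-DP $(V,\beta)$-unbiased oracle on $\mathcal Z=\mathbb R^{dT}$ has $V\gtrsim V^*/\ln^2(ndT/\epsilon)$. This holds even for non-adaptive queries.
\end{thm}

The proof is in Appendix \ref{app:tight}. For (b), all queries share a latent variable, which each query embeds in its own hidden subspace. Conditional unbiasedness forces the noise to be large in these subspaces. A tracing argument shows that a private mechanism cannot aim its noise at them.

Solving $V^*\asymp R^2$ for $n$ shows that $T$ unbiased gradients, with noise comparable to that of a single sample, take
\[
n=\tilde\Theta\Big(T+\frac{\sqrt{dT}}\epsilon+\frac{\sqrt d\,T^{3/4}}{\sqrt\epsilon}\Big)
\]
private samples. The third term exceeds the second exactly when $\epsilon>1/\sqrt T$. Below this threshold shuffling is optimal. Above it, shuffled batches use about $T\sqrt d$ samples.

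\section{Conclusion}

A reused private dataset can simulate a Gaussian gradient oracle. We have determined the least possible noise, up to logarithmic factors, under directional moments and under a norm bound alone. Three questions remain. We have not optimized the logarithms. Each round uses a $d\times d$ eigendecomposition. Finally, Theorem \ref{thm:tight}(b) needs bounded noise and inverse polynomial $\beta$, so it does not cover oracles with only a variance bound.

\appendices

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Rescale so that $M=1$. Every gradient query is $q_t(z)=z$. The average $\bar\Y$ of the answers is therefore private and within TV distance $\beta$ of $\N(\E\Z,s^2\I)$, where $s=\sigma/\sqrt T$. Set $\bar\Y=0$ if the mechanism stops. Let $\Phi$ be the standard normal distribution function. We use that the $L_p$ norm of a standard normal variable is at most $\sqrt p$.

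\textbf{The sampling term.} Take $P=\N(0,\I/(4p))$ or $P=\N(v,\I/(4p))$, with $\norm v=1/(4\sqrt{pn})$. Both satisfy Assumption \ref{ass}. By Pinsker's inequality, their $n$-fold products are within TV distance $1/4$. Hence $2\Phi(\norm v/2s)-1\le1/4+2\beta$, which gives $s\ge\norm v/2$.

\textbf{The privacy term.} Set
\[
\rho=\frac{\beta\sqrt d}{n\epsilon}\le1,\qquad J=1+\sqrt{2\ln(1/\beta)},\qquad \tau=\frac{\rho^{-1/p}}{J+\sqrt p}.
\]
Draw $\theta\sim\N(0,\I/d)$. Given $\theta$, a sample is $0$ with probability $1-\rho$, and is drawn from $\N(\tau\theta,\tau^2\I)$ otherwise. Its mean is $\rho\tau\theta$. Assumption \ref{ass} holds when $\norm\theta\le J$, which has probability at least $1-\beta$.

Let $u=\bar\Y/\norm{\bar\Y}$, with a fixed unit vector if $\bar\Y=0$, and let $g=\sqrt d\,\ip u\theta$. The simulation property gives
\[
\PP(g>0\mid\theta)\ge\Phi(\rho\tau\norm\theta/s)-\beta-\mathbf 1(\norm\theta>J).
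\]
Since $\PP(\norm\theta\ge1/2)\ge1/2$,
\begin{equation}\label{eq:adv}
\PP(g>0)-\tfrac12\ge\tfrac12\big(\Phi(\rho\tau/2s)-\tfrac12\big)-2\beta.
\end{equation}

For an upper bound, let $\psi(x)=\Phi(-|x|)/(2\phi(x))$. This function is Lipschitz, lies in $[0,1]$, and satisfies $x\psi(x)-\psi'(x)=\mathbf 1(x>0)-\frac12$ for $x\ne0$. Let $S_i=\mathbf 1(\Z_i\neq0)(\Z_i/\tau-\theta)$. Given the data and the output, $\theta$ is Gaussian, and the gradient of its log density is $-d\theta+\sum_iS_i$. Integration by parts in the direction $u$ gives
\[
\PP(g>0)-\tfrac12=\E[g\psi(g)-\psi'(g)]=\frac1{\sqrt d}\sum_{i=1}^n\E[\psi(g)\ip u{S_i}].
\]
Given $\theta$, an independent copy $S'$ of $S_i$ has mean zero and $\E|\ip u{S'}|\le\rho$. Also $\E\norm{S_i}^2=\rho d$. Lemma \ref{lem:trace}, applied given $\theta$, bounds the last display by
\[
\frac n{\sqrt d}\big(2\epsilon\rho+4\sqrt{\rho d\delta}\big)\le3\beta.
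\]
With \eqref{eq:adv}, this gives $\Phi(\rho\tau/2s)\le\frac12+10\beta\le\frac34$. Since $\Phi(x)\ge\frac12+\frac x4$ on $[0,1]$, we obtain $s\ge\rho\tau/(80\beta)$. This is the second term of \eqref{eq:lower}. \hfill$\square$

\section{Proof of Lemma \ref{lem:priv}}\label{app:priv}

Let $\Delta=\max\{1,\kappa\}a^2R^2$. For large $C$, the parameters of Theorems \ref{thm:complete} and \ref{thm:match} satisfy
\begin{align}
&\sigma^2\ge\frac{100\,TR^2K}{m^2\epsilon^2},\qquad \sigma^2\ge\frac{120\,\Delta K}\epsilon &&\text{in both cases},\label{eq:c1}\\
&\sigma^2\ge8a^2(24mM^2+R^2K)&&\text{if }\kappa=0,\label{eq:c2}\\
&\sigma^2\ge80\,\Delta K\sqrt T/\epsilon&&\text{if }\kappa=144.\label{eq:c3}
\end{align}
Note that $\Gamma_t\succeq\sigma^2\I/2$ always. Write $\varphi(\cdot\,;\Gamma)$ for the density of $\N(0,\Gamma)$, and let $\epsilon_0=\epsilon/5$.

Consider two datasets that differ at index $i$, with primes denoting the second. If sample $i$ is unused, there is nothing to prove. Otherwise, condition on the weights of all other samples. Let $\PP$ be the law of the transcript, and put
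\begin{equation}\label{eq:xi}
\xi_t=\Y_t-a\sum_{j\le N,\,j\ne i}h_{j,t}\X_{j,t}.
\end{equation}
If $i$ is active, let $\PP_0$ be the law of the transcript when $\h_i\sim\N(0,\I_T)$ is not skewed, and let $\bar\Gamma_t=\Gamma_t+a^2\X_{i,t}\X_{i,t}^\top$. If $i$ is a reference sample, let $\PP_0=\PP$ and $\bar\Gamma_t=\Gamma_t$. In both cases, under $\PP_0$, each answered round has $\xi_t\sim\N(0,\bar\Gamma_t)$ given the past and the variables $\nu_0,\ldots,\nu_T$.

\textbf{Comparison of $\PP$ and $\PP_0$.} Let $i$ be active. By Lemma \ref{lem:tilt},
\[
\frac{d\PP}{d\PP_0}=1+\Xi+\mathcal E\in[0,2],\qquad \Xi=\frac1m\sum_t\X_{i,t}^\top\bar\Gamma_t^{-1}\xi_t,\qquad \E_0|\mathcal E|\le e^{-K}.
\]
The increments of $\Xi$ are conditionally centered Gaussians with total variance at most $2TR^2/(m\sigma)^2$. By \eqref{eq:c1}, $\PP_0(|\Xi|>\epsilon_0)\le2e^{-K}$. Hence, for every event $E$,
\begin{equation}\label{eq:step1}
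(1-\epsilon_0)\PP_0(E)-3e^{-K}\le\PP(E)\le(1+\epsilon_0)\PP_0(E)+5e^{-K}.
\end{equation}
This is trivial for a reference sample, and it also holds for the second dataset.

\textbf{Comparison of $\PP_0$ and $\PP_0'$.} Fix a transcript that stops in round $\tau$, with $\tau=T+1$ if it never stops. Its density under $\PP_0$ is $Q\prod_{t<\tau}\varphi(\xi_t;\bar\Gamma_t)$. Here $Q>0$ is the probability, over $\nu_0,\ldots,\nu_T$, that the tests have the observed outcomes for the given values $\lambda_{\max}(D_t)$.

We have $\norm{D_t-D_t'}_{\rm op}\le\Delta$. Adding $\Delta$ to $\nu_0$, and $2\Delta$ to $\nu_\tau$ if $\tau\le T$, therefore reproduces the same outcomes on the second dataset. By \eqref{eq:c1},
\[
\ln(Q/Q')\le24\Delta K/\sigma^2\le\epsilon_0.
\]
It remains to bound $\mathcal L=\sum_{t<\tau}\ln[\varphi(\xi_t;\bar\Gamma_t)/\varphi(\xi_t;\bar\Gamma_t')]$.

Suppose that $i$ is active. With probability $1-e^{-K}$ we have $\nu_0\le\sigma^2/8$. Every answered round then has $D_t\preceq3\sigma^2\I/8$, and so $D_t'\preceq\sigma^2\I/2$. No eigenvalue is lowered for either dataset. The term of sample $i$ cancels in $\bar\Gamma_t$ and in $\bar\Gamma_t'$, so these matrices are equal and $\mathcal L=0$.

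Suppose that $i$ is a reference sample and $\kappa=144$. The map $D\mapsto D\wedge\frac{\sigma^2}2$ is the Frobenius projection onto a convex set, so $\norm{\Gamma_t-\Gamma_t'}_F\le2\Delta$. Let $1+e_j$ be the eigenvalues of $(\Gamma_t')^{-1}\Gamma_t$. Then $\sum_je_j^2\le\omega^2$, where $\omega=4\Delta/\sigma^2$. Given the past, the $t$-th term of $\mathcal L$ has the law of $\frac12\sum_j(e_jg_j^2-\ln(1+e_j))$, with $g_j$ independent standard normals.

Take $\alpha=2K/\epsilon_0\ge1$. By \eqref{eq:c3}, $\alpha\omega\le1/(2\sqrt T)$. Since $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$, the log moment generating function of that term at $\alpha$ is
\[
-\frac12\sum_j\big[\ln(1-\alpha e_j)+\alpha\ln(1+e_j)\big]\le\alpha^2\omega^2\le\frac1{4T}.
\]
Thus $\PP_0(\mathcal L>\epsilon_0)\le e^{-2K+1/4}\le e^{-K}$.

In both cases, $\PP_0(E)\le e^{2\epsilon_0}\PP_0'(E)+e^{-K}$. Combine this with \eqref{eq:step1} for both datasets, and use $(1-\epsilon_0)^{-1}\le e^{2\epsilon_0}$. We obtain $\PP(E)\le e^\epsilon\PP'(E)+15e^{-K}$. \hfill$\square$

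\section{Proof of Lemma \ref{lem:feas}}\label{app:feas}

Set $q_t=0$ in the rounds after a stop. Let $\mathcal H_i$ consist of the whole transcript and $\Z_1,\ldots,\Z_i$. Every $q_t$ and $\Sigma_t$ is determined by $\mathcal H_0$.

\textbf{The samples given the transcript.} Let $\Z'\sim P$ be independent of everything else. Let $A$ and $B$ be the laws of $(\mathcal H_{i-1},\Z_i)$ and $(\mathcal H_{i-1},\Z')$. Put $\delta_0=15e^{-K}$. By Lemma \ref{lem:priv}, $A(E)\le eB(E)+\delta_0$ for all $E$, and the same holds with $A$ and $B$ exchanged.

Transcript densities are positive, so $L_i=dA/dB$ exists. Given $\mathcal H_{i-1}$, the sample $\Z_i$ has density $L_i(\cdot)$ with respect to $P$. We have
\[
A(L_i>6)\le\tfrac e6A(L_i>6)+\delta_0,\qquad B(L_i<\tfrac16)\le\tfrac e6B(L_i<\tfrac16)+\delta_0.
\]
Both probabilities are therefore at most $2\delta_0$. Let $p_i=P\{z:L_i(z)<1/6\}$. By a union bound and Markov's inequality, with probability at least $1-4n\delta_0$,
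\begin{equation}\label{eq:typ}
L_i(\Z_i)\le6\ \text{ for all }i,\qquad \textstyle\sum_ip_i\le1.
\end{equation}

\textbf{Concentration.} Fix $t$ and let $G_i=\X_{i,t}\X_{i,t}^\top$. Then
\[
\E[G_i\mathbf 1(L_i\le6)\mid\mathcal H_{i-1}]\preceq6\Sigma_t,\qquad
\E[G_i\mid\mathcal H_{i-1}]\succeq\tfrac16(\Sigma_t-p_iR^2\I).
\]
Apply Lemma \ref{lem:matrix} three times: to $G_i\mathbf 1(L_i\le6)/R^2$ over the active samples, to $G_i/R^2$ over $\mathcal I$, and to the scalars $\tr(G_i)\mathbf 1(L_i\le6)/R^2$ over $\mathcal I$. On the event \eqref{eq:typ}, and outside an event of probability $(2d+1)e^{-K}$,
\begin{gather*}
\sum_{i\le N}G_i\preceq24m\Sigma_t+R^2K\I,\qquad
\sum_{i\in\mathcal I}G_i\succeq\frac m6\Sigma_t-2R^2K\I,\\
\sum_{i\in\mathcal I}\tr G_i\le24m\tr\Sigma_t+R^2K.
\end{gather*}
If $\kappa=0$, then $\Sigma_t\preceq M^2\I$ and \eqref{eq:c2} give $D_t\preceq\sigma^2\I/8$. If $\kappa=144$, the multiples of $\Sigma_t$ cancel, and \eqref{eq:c1} gives $D_t\preceq289a^2R^2K\I\preceq\sigma^2\I/8$.

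Finally, $\nu_1,\ldots,\nu_T<\sigma^2/8$ with probability at least $1-Te^{-K}$. On all these events the test never stops the algorithm. The failure probabilities, summed over $t$, total at most $\beta_0$. \hfill$\square$

\section{Proof of Lemma \ref{lem:law}}\label{app:law}

\textbf{Interpolation.} For $k\ge0$ and $s\in[0,1]$, consider the following process. Run the algorithm without the test, using $k$ active samples drawn from $P$ independently of the reference samples. Add $(1-s)\mu_t$ to each answer before the analyst sees it. Let $f_{k,s}(y)$ be the density of these shifted answers given the reference samples. Write $\norm f_1=\E\int|f|\,dy$, with the expectation over the reference samples. Define
\[
f_s=\sum_{k\ge0}\pi_k(s)f_{k,s},\qquad \pi_k(s)=e^{-sm}\frac{(sm)^k}{k!}.
\]
At $s=0$ there are no active samples and $\Gamma_t=C_t$, so $f_0$ is the Gaussian oracle. At $s=1$ we have Algorithm \ref{alg}, without the test and without the cap on $N$. Since $\pi_k'=m(\pi_{k-1}-\pi_k)$, with $\pi_{-1}=0$,
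\begin{equation}\label{eq:interp}
f_1-f_0=\int_0^1\sum_k\pi_k(s)\,r_{k,s}\,ds,\qquad r_{k,s}=m(f_{k+1,s}-f_{k,s})+\partial_sf_{k,s}.
\end{equation}
The bound $\norm{\partial_sf_{k,s}}_1\le m$, obtained below, justifies the exchange of sums and integrals. We show that the two parts of $r_{k,s}$ nearly cancel.

\textbf{The effect of the shift.} Condition on the reference samples, and on the $k$ active samples and their weights. The conditional density is
\[
v(y)=\prod_t\varphi(\xi_t;\Gamma_t),\qquad \xi_t=y_t-(1-s)\mu_t-a\sum_{i\le k}h_{i,t}\X_{i,t}.
\]
For fixed $y$, the quantities $q_t$, $\mu_t$, $\X_{i,t}$ and $\Gamma_t$ do not depend on $s$. Therefore
\[
\partial_sv=-v\,\E_{z\sim P}[S_z],\qquad S_z(y)=\sum_tq_t(z)^\top\Gamma_t^{-1}\xi_t.
\]
Under $v$, the sum $S_z$ is a martingale. By \eqref{eq:c1}, $\int vS_z^2\,dy\le2TR^2/\sigma^2\le m^2$.

\textbf{The effect of one more sample.} Let $v_z$ be the conditional density with an additional active sample $z$, whose weights are integrated out. Then
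\begin{equation}\label{eq:rk}
\norm{r_{k,s}}_1\le\E\int\big|m(v_z-v)-vS_z\big|\,dy,
\end{equation}
where the expectation is over $z\sim P$ and everything we conditioned on. In particular, $\norm{r_{k,s}}_1\le3m$ for all $k$.

Let $D_t$ refer to the process with $k$ samples. Let $\mathcal G$ be the set of $y$ such that $D_t+a^2q_t(z)q_t(z)^\top\preceq\sigma^2\I/2$ for all $t$. On $\mathcal G$, no eigenvalue is lowered, with or without $z$. The matrix $\bar\Gamma_t$ of Lemma \ref{lem:tilt} for the sample $z$ then equals the matrix $\Gamma_t$ in $v$. That lemma gives
\[
v_z=v\,(1+S_z/m+\mathcal E)\ \text{ on }\mathcal G,\qquad \int_{\mathcal G}v|\mathcal E|\,dy\le e^{-K}.
\]
Hence $\mathcal G$ contributes at most $me^{-K}$ to \eqref{eq:rk}.

Now let $k<2m$. The shift can be regarded as a step taken by an analyst who knows $P$, so Lemma \ref{lem:feas} applies with $N=k$ and with $N=k+1$. The processes with and without the test coincide on the event in that lemma. Since $a^2R^2\le\sigma^2/8$,
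\[
\E\int_{\mathcal G^c}v\,dy\le\beta_0,\qquad \E\int_{\mathcal G^c}v_z\,dy\le\beta_0.
\]
By Cauchy--Schwarz, $\E\int_{\mathcal G^c}v|S_z|\,dy\le m\sqrt{\beta_0}$. Thus, for $k<2m$,
\[
\norm{r_{k,s}}_1\le m\big(e^{-K}+2\beta_0+\sqrt{\beta_0}\big)\le4m\sqrt{\beta_0}.
\]

\textbf{Conclusion.} Since $m\ge3K$, the Poisson tail satisfies $\sum_{k\ge2m}\pi_k(s)\le e^{-m/3}\le e^{-K}$. By \eqref{eq:interp}, $\norm{f_1-f_0}_1\le4m\sqrt{\beta_0}+3me^{-K}$. Restoring the cap on $N$ and the test costs at most $e^{-K}+\beta_0$ in TV distance. The total TV distance is at most $2n\sqrt{\beta_0}$, which is at most $\delta$ by \eqref{eq:par}. \hfill$\square$

\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}

\textbf{Proof of (a).} If $\sqrt T\le n\epsilon$, use Theorem \ref{thm:match}. Otherwise use Theorem \ref{thm:complete} with $M=R$. In both cases $\tr C_t\le C'K^2V^*$ always, for an absolute constant $C'$. Put $V=5C'K^3V^*$. By Gaussian concentration, each noise vector of the simulated oracle has squared norm above $V$ with probability at most $e^{-K}$. Replace such vectors by $0$. This costs at most $Te^{-K}\le\delta$ in TV distance, and by symmetry the errors remain martingale differences.

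\textbf{Conventions for (b).} Let $H=ndT/\epsilon$, and rescale so that $R=C_0\ln H$. We may assume $V\le V^*\le3R^2H^2$. Replace missing answers by $0$, and clip all answers to radius $R+\sqrt V$. This preserves privacy and does not alter the ideal process.

Call a quantity \emph{negligible} if it is at most $(2RH)^{C'}H^{-cC_0}$ for absolute constants $c,C'>0$. Negligible quantities remain so under square roots and multiplication by fixed powers of $RH$. For large $C_0$, those occurring below are all smaller than $H^{-10}$. We write $\approx$ and $\lessapprox$ for relations that hold up to a negligible additive term.

In both instances below, $P$ has random parameters and $q_t=\Clip(x_t,R)$. Given the parameters, $x_t$ is Gaussian with mean $\theta_t$. Unconditionally, $\norm{x_t}$ is subexponential with absolute constants, so $\E\norm{\mu_t-\theta_t}^8\lesssim e^{-cR}$.

Let $e_t=\Y_t-\theta_t$. Given the parameters, couple the answers with the ideal process, and call its errors $\tilde e_t$. Then $\E\norm{e_t-\tilde e_t}^8$ is negligible. All variables below have moments of each fixed order bounded by powers of $2RH$. By H\"older's inequality, replacing $e_t$ by $\tilde e_t$ in the expressions below changes their expectations negligibly.

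\textbf{The first two terms.} Let sample $i$ be $x_i=\theta+\zeta_i$, padded with zeros, where $\theta,\zeta_1,\ldots,\zeta_n$ are independent $\N(0,\I/d)$. Ask the query $\Clip(x,R)$ in every round, and let $\bar e=\frac1T\sum_te_t$. The martingale property gives $\E\norm{\bar e}^2\lessapprox V/T$ and $\E\ip{\bar e}\theta\approx0$.

The Gaussian vector $\sum_i\zeta_i-\theta$ is uncorrelated with the data, and hence independent of the answers. So $\E\ip{\bar e}{\sum_i\zeta_i-\theta}=\E\norm\theta^2=1$. By Cauchy--Schwarz and by Lemma \ref{lem:trace}, respectively,
\[
1\approx\sum_i\E\ip{\bar e}{\zeta_i}\lessapprox\min\Big\{\sqrt{nV/T},\ 2n\epsilon\sqrt{V/(dT)}\Big\}.
\]
Therefore $V\gtrsim T/n+dT/(n\epsilon)^2$.

\textbf{The third term.} Let $r=\lceil n\epsilon/\sqrt T\rceil$. The parameters are independent vectors $\theta_t\sim\N(0,\I/d)$ and matrices $B_t\in\mathbb R^{d\times r}$ with i.i.d.\ $\N(0,1/d)$ entries. Sample $i$ is $(x_{i,1},\ldots,x_{i,T})$, where
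\[
x_{i,t}=\theta_t+B_tg_i+\zeta_{i,t},\qquad g_i\sim\N(0,\I_r/r),\qquad\zeta_{i,t}\sim\N(0,\I/d),
\]
and all $g_i$ and $\zeta_{i,t}$ are independent. The norm $\norm{B_tg_i}$ has the law of $\norm{g_i}\norm{\zeta_{i,t}}$, so it is subexponential, as required. Define
\[
W=\sum_tB_t^\top e_t,\qquad \Theta=\sum_tB_t^\top\theta_t,\qquad A=\sum_t\E\norm{B_t^\top e_t}^2.
\]
Comparison with the ideal process gives
\begin{equation}\label{eq:facts}
\E\ip W\Theta\approx0,\quad \E\norm W^2\approx A,\quad \E\norm{e_t}^2\lessapprox V,\quad
\sum_t\E\big[\norm{e_t}^2\norm{B_t^\top e_t}^2\big]\lessapprox VA.
\end{equation}

\emph{Unbiasedness makes $A$ large.} Condition on all $B_t$, and let $G=r\sum_ig_i-d\,\Theta$. The cross-covariance of $x_{i,t}$ and $G$ is $B_t-B_t=0$. Thus the centered Gaussian vector $G$ is independent of the data and of the answers. It follows that
\[
\E\ip WG=-\E\ip\Theta G=d\,\E\norm\Theta^2=Tr.
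\]
By \eqref{eq:facts} and Cauchy--Schwarz, $Tr\approx r\,\E\ip W{\sum_ig_i}\lessapprox r\sqrt{nA}$. Hence $A\ge T^2/(2n)$.

\emph{Privacy makes $A$ small.} Condition on all $\theta_t$, $g_i$ and $x_{i,t}$, and on the answers. Then $e_t$ is fixed and $B_t$ is Gaussian. The gradient of its log density is $d(-B_t+\sum_i\zeta_{i,t}g_i^\top)$. The vector field $B_t\mapsto e_te_t^\top B_t$ has divergence $r\norm{e_t}^2$. Integrating by parts and summing over $t$ gives
\[
A=\frac rd\sum_t\E\norm{e_t}^2+\sum_{i=1}^n\E[\Psi_i],\qquad \Psi_i=\sum_t\ip{\zeta_{i,t}}{e_t}\ip{e_t}{B_tg_i}.
\]
Given the parameters, the mechanism is private with respect to the i.i.d.\ tuples $(g_i,\zeta_{i,1},\ldots,\zeta_{i,T})$. Replace the tuple in $\Psi_i$ by an independent copy. Given the answers, the result has mean zero and variance $\sum_t\norm{e_t}^2\norm{B_t^\top e_t}^2/(dr)$. Lemma \ref{lem:trace}, Jensen's inequality and \eqref{eq:facts} now give
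\[
A\lessapprox\frac{rTV}d+2n\epsilon\sqrt{\frac{VA}{dr}}\le\frac{rTV}d+\frac A2+\frac{2n^2\epsilon^2V}{dr}\le\frac A2+\frac{3rTV}d.
\]
The last step uses $n^2\epsilon^2\le r^2T$.

Together with $A\ge T^2/(2n)$, this yields
\[
V\gtrsim\frac{dT}{nr}\gtrsim\frac{dT}n\min\Big\{1,\frac{\sqrt T}{n\epsilon}\Big\}.
\]
The three terms give $V\gtrsim V^*/R^2$ with $R=C_0\ln H$, which proves (b). \hfill$\square$

\section{Technical Lemmas}

The first lemma describes the effect of skewing one weight vector.

\begin{lem}\label{lem:tilt}
Run Algorithm \ref{alg} with or without the test. Fix the data, $N$, an active index $i$, and the weights of the other samples. Let $\PP$ be the law of the transcript, and let $\PP_0$ be its law when $\h_i\sim\N(0,\I_T)$. Let $\xi_t$ be as in \eqref{eq:xi}, and let $\bar\Gamma_t=\Gamma_t+a^2\X_{i,t}\X_{i,t}^\top$. Then
\[
\frac{d\PP}{d\PP_0}=1+\frac1m\sum_t\X_{i,t}^\top\bar\Gamma_t^{-1}\xi_t+\mathcal E\in[0,2],\qquad\E_0|\mathcal E|\le e^{-K},
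\]
where the sum is over the answered rounds.
\end{lem}

\begin{proof}
Since $\chi\circ U$ is odd, the sign flip gives $\h_i$ the density $1+\chi(U(\h_i))$ with respect to $\N(0,\I_T)$. Hence $d\PP/d\PP_0=1+\E_0[\chi(U)\mid\text{transcript}]$.

Under $\PP_0$, the weights $h_{i,t}$ are independent, and $h_{i,t}$ affects later rounds only through $\Y_t$. In an answered round, $\xi_t=ah_{i,t}\X_{i,t}+\N(0,\Gamma_t)$. Gaussian conditioning gives $\E_0[h_{i,t}\mid\text{transcript}]=a\X_{i,t}^\top\bar\Gamma_t^{-1}\xi_t$. In an unanswered round this expectation is $0$. The middle term of the formula is therefore $\E_0[U\mid\text{transcript}]$. Finally, $U\sim\N(0,1/(2K))$ under $\PP_0$, so
\[
\E_0|\mathcal E|\le\E_0(|U|-1)_+\le\int_1^\infty e^{-Kx^2}dx\le e^{-K}.\qedhere
\]
\end{proof}

The second lemma is a matrix Chernoff bound for adapted sequences.

\begin{lem}\label{lem:matrix}
Let $0\preceq A_i\preceq\I$ be $d\times d$ matrices adapted to $(\mathcal H_i)$, and let $\bar A_i=\E[A_i\mid\mathcal H_{i-1}]$. Each of the following fails with probability at most $de^{-K}$:
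\[
\sum_iA_i\preceq2\sum_i\bar A_i+K\I,\qquad \sum_iA_i\succeq\frac12\sum_i\bar A_i-K\I.
\]
\end{lem}

\begin{proof}
By \cite[Corollary 3.3]{tropp}, $\E\tr e^{S+X}\le\tr e^{S+\ln\E e^X}$ for a fixed symmetric $S$ and a random symmetric $X$. For $c=\pm1$, convexity gives $e^{cA_i}\preceq\I+(e^c-1)A_i$, so $\ln\E[e^{cA_i}\mid\mathcal H_{i-1}]\preceq(e^c-1)\bar A_i$. Hence $\tr\exp\big(\sum_{i\le j}(cA_i-(e^c-1)\bar A_i)\big)$ is a supermartingale that starts at $d$. Apply Markov's inequality, with $e-1\le2$ and $1-1/e\ge1/2$.
\end{proof}

The last lemma is the usual privacy step in tracing arguments \cite{dssuv,cwz}.

\begin{lem}\label{lem:trace}
Let $Y$ be an $(\epsilon,\delta)$-DP function of i.i.d.\ samples $\Z_1,\ldots,\Z_n$, and let $\Z'$ be an independent sample. Suppose that $\E[\Psi(y,\Z')]=0$ for every $y$. Let $S=\Psi(Y,\Z_i)$ and $S'=\Psi(Y,\Z')$, and suppose that $\E S^2,\E S'^2\le B^2$. Then $|\E S|\le2\epsilon\,\E|S'|+4B\sqrt\delta$.
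\end{lem}

\begin{proof}
Exchanging $\Z_i$ and $\Z'$ shows that the laws of $S$ and $S'$ satisfy the DP inequality in both directions. With Chebyshev's inequality, for $x>0$,
\[
|\PP(S>x)-\PP(S'>x)|\le2\epsilon\,\PP(S'>x)+\min\{\delta,B^2/x^2\}.
\]
The same holds for $-S$ and $-S'$. Integrate both bounds over $x>0$ and use $\E S'=0$.
\end{proof}

\end{document}
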